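# The Exact Maximum Bias of Kernel PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The influence function of Kernel PCA describes the effect of an infinitesimal point mass, and it is known to be bounded for bounded kernels. This paper treats contamination of any size and form. For given eigenvalues and a given weighted bound on the feature map, the maximum bias curve and the breakdown point of any isolated group of principal components are found in closed form. The sharp bound on the influence function follows as well. For centered feature maps, and under explicit conditions on the spectrum, no other procedure has a smaller maximum bias. For the RBF kernel this optimality holds to first order.

Keywords: robust statistics, kernel methods, maximum bias, breakdown point, influence function.

## 1 Introduction

Kernel PCA (Schölkopf et al., 1998) computes principal components after mapping the data into a Hilbert space by a feature map $\Phi$. Since it rests on a covariance operator, it can be distorted by outliers. Debruyne, Hubert and Van Horebeek (2008) quantified this by extending the influence function of linear PCA (Critchley, 1985) to feature space. They concluded that if $\|\Phi\|\le M$, the influence function of an eigenfunction has norm at most $3M^2/g$, where $g$ is the distance from its eigenvalue to the rest of the spectrum. Influence functions of related kernel methods were given by Alam et al. (2018).

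Such results do not say what a positive fraction of outliers can do. Gervini (2008) observed, for spherical PCA, that breakdown depends on the eigenvalue spacings. Upper bounds on the bias can be taken from perturbation theory, which was applied to Kernel PCA by Zwald and Blanchard (2005). Refining Davis and Kahan (1970), Seelmann (2019) proved that a positive perturbation $V$ with $\|V\|<g$ rotates the eigenspace of a block of consecutive eigenvalues by at most $\frac12\arcsin(\|V\|/g)$. Seelmann (2020) treats indefinite perturbations in the same way. This bound is sharp in terms of $\|V\|$ and $g$, but it says little when the eigenvalues decay quickly.

Relative and weighted bounds take the decay into account: see Li (2000), Wahl (2019), Jirak and Wahl (2020), Stankewitz and Wahl (2026) and Bae and Polonik (2026). To our knowledge, none of these gives the exact worst case for general weights, or the exact level at which stability ends.

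This paper makes three contributions.

- Section 3 bounds the rotation of an eigenspace in terms of a weighted trace of the perturbation. The weights are arbitrary. One choice gives a finite contamination bound, valid for every kernel, whose slope at a point mass is exactly the norm of the influence function.
- Section 4 contains the main result: the exact maximum bias curve, breakdown point and gross-error sensitivity over all kernels and distributions with given eigenvalues and a given weighted bound. In particular $3M^2/g$ is replaced by the optimal value $\big(M+(M^2-\sum_j\lambda_j)^{1/2}\big)^2/(2g)$.
- Section 5 compares Kernel PCA with all other procedures. It gives conditions under which Kernel PCA has exactly minimax bias, and it finds the first order minimax bias for the RBF kernel.

Section 6 deals with the deletion of groups of observations. Section 7 gives examples, including one where the guaranteed breakdown point of the first $k$ components improves from order $2^{-k}$ or $1/k$ to a constant.

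## 2 Kernel PCA under contamination

Let $K$ be a kernel on $\mathcal X$ with a measurable feature map $\Phi$ into a separable real Hilbert space $\mathcal H$. All distributions are assumed to satisfy $\mathbb E\|\Phi(X)\|^2<\infty$. Write $\mu_P$ and $C_P$ for the mean and the covariance operator of $\Phi(X)$ under $P$.

Let $(e_j)_{j\in\mathcal J}$ be an orthonormal eigenbasis of $C_P$ with eigenvalues $\lambda_j$. The positive eigenvalues carry the labels $1,2,\ldots$ in nonincreasing order, and any other labels belong to the null space. The scores are $s_j(z)=\langle e_j,\Phi(z)-\mu_P\rangle$.

Fix a finite nonempty set $I\ne\mathcal J$ of labels of positive eigenvalues such that
$$g=\inf_{i\in I,\ j\notin I}|\lambda_i-\lambda_j|>0 .$$
The labels in $I$ need not be consecutive, and the eigenvalues need not be simple. Let $\mathcal S$ be the set of pairs $(h,l)$ such that $\lambda_h>\lambda_l$ and exactly one of $h,l$ lies in $I$.

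**Definition 1** *For a distribution $P'$, let $E_I(P')$ be the span of the eigenfunctions of $C_{P'}$ whose numbers lie in $I$, with ties broken arbitrarily. The principal angles between $E_I(P)$ and $E_I(P')$ are denoted by $\theta_1\ge\dots\ge\theta_{|I|}$. We call $\theta_1$ the bias.*

For $0<\epsilon<1$ and any distribution $Q$, put $P_{\epsilon,Q}=(1-\epsilon)P+\epsilon Q$ and $\eta=\epsilon/(1-\epsilon)$. The covariance of this mixture is
$$C_{P_{\epsilon,Q}}=(1-\epsilon)(C_P+V),\qquad V=\eta\, C_Q+\epsilon\,(\mu_Q-\mu_P)\otimes(\mu_Q-\mu_P).\tag{1}$$

The influence function (Hampel et al., 1986) is the derivative at $\epsilon=0$ when $Q$ is the point mass $\Delta_z$. For a simple eigenvalue, first order perturbation of (1) gives
$$IF(z;\lambda_i,P)=s_i(z)^2-\lambda_i,\qquad IF(z;e_i,P)=s_i(z)\sum_{j\ne i}\frac{s_j(z)}{\lambda_i-\lambda_j}\,e_j .\tag{2}$$
This is Theorem 1 of Debruyne et al. (2008). Their statement has $\langle e_j,\Phi(z)\rangle$ in place of $s_j(z)$, which corresponds to a centered feature map.

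**Definition 2** *Weights are a bounded family $a=(a_j)_{j\in\mathcal J}$ of positive numbers. For $f\in\mathcal H$ and a positive operator $V$ we write*
$$\|f\|_a^2=\sum_j\frac{\langle f,e_j\rangle^2}{a_j},\qquad \operatorname{tr}_aV=\sum_j\frac{\langle e_j,Ve_j\rangle}{a_j}.$$

## 3 Rotation of eigenspaces

In this section $C=C_P$, and $H=C+V_+-V_-$ is a positive operator with
$$V_\pm\succeq0,\qquad \operatorname{tr}_aV_\pm\le t_\pm,\qquad t=t_++t_->0.\tag{3}$$
To each label we attach the interval
$$J_j=[\lambda_j^-,\lambda_j^+],\qquad \lambda_j^\pm=\lambda_j\pm t_\pm a_j,$$
of length $|J_j|=ta_j$.

### 3.1 An inequality in $\mathbb R^d$

The first step requires no gap in the spectrum.

**Lemma 1** *Let $\mathcal H=\mathbb R^d$ and let $\Pi$ be an orthogonal projection commuting with $H$. With $\Pi_{ij}=\langle e_i,\Pi e_j\rangle$,*
$$\sum_{i,j}\frac{(\lambda_i^--\lambda_j^-)(\lambda_i^+-\lambda_j^+)}{|J_i|\,|J_j|}\,\Pi_{ij}^2\le\frac12 .\tag{4}$$

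**Proof**

Let $A=\operatorname{diag}(a_j)$ and $C^\pm=\operatorname{diag}(\lambda^\pm_j)$. Define
$$S=A^{-1/2}(V_+-V_-)A^{-1/2},\qquad W=A^{-1/2}\Pi A^{1/2},$$
$$F=S+t_-\mathrm{id}=A^{-1/2}(H-C^-)A^{-1/2},\qquad G=t_+\mathrm{id}-S=A^{-1/2}(C^+-H)A^{-1/2}.$$
Because $\Pi$ commutes with $H$,
$$X:=WF-FW^{\top}=A^{-1/2}(C^-\Pi-\Pi C^-)A^{-1/2},$$
$$Y:=GW^{\top}-WG=A^{-1/2}(C^+\Pi-\Pi C^+)A^{-1/2}.$$
The left side of (4) therefore equals $\operatorname{tr}(X^{\top}Y)/t^2$.

We evaluate this trace in an orthonormal eigenbasis of $S$, with eigenvalues $\sigma_k$. By (3), $S$ is a difference of two positive matrices with traces at most $t_+$ and $t_-$. Hence
$$\sum_k\max(\sigma_k,0)\le t_+,\qquad \sum_k\max(-\sigma_k,0)\le t_- .\tag{5}$$
The numbers $\alpha_k=t_-+\sigma_k$ and $\beta_k=t_+-\sigma_k$ are thus nonnegative, and $\alpha_k+\beta_k=t$. In this basis $X_{kk}=0$, while for $k\ne l$
$$X_{kl}Y_{kl}=(\alpha_k\beta_l+\alpha_l\beta_k)W_{kl}W_{lk}-\alpha_l\beta_lW_{kl}^2-\alpha_k\beta_kW_{lk}^2 .\tag{6}$$

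Fix $k\ne l$, and put $w=|\sigma_k|+|\sigma_l|$ and $q=\alpha_k\beta_l+\alpha_l\beta_k-tw$. The triangle inequality and (5) give
$$|\alpha_k-\alpha_l|\le w\le\min(\alpha_k+\alpha_l,\ \beta_k+\beta_l).$$
Multiply by $t$ and use the identities
$$t(\alpha_k-\alpha_l)=\alpha_k\beta_l-\alpha_l\beta_k,\qquad t(\alpha_k+\alpha_l)=\alpha_k\beta_l+\alpha_l\beta_k+2\alpha_k\alpha_l,$$
together with the second one with $\alpha$ and $\beta$ exchanged. This yields
$$-2\min(\alpha_k\alpha_l,\beta_k\beta_l)\le q\le2\min(\alpha_k\beta_l,\alpha_l\beta_k).$$
So $|q|\le2(\alpha_k\beta_k\alpha_l\beta_l)^{1/2}$, and consequently
$$qW_{kl}W_{lk}\le\alpha_l\beta_lW_{kl}^2+\alpha_k\beta_kW_{lk}^2 .$$
With (6) we obtain $X_{kl}Y_{kl}\le t(|\sigma_k|+|\sigma_l|)W_{kl}W_{lk}$.

Finally $W^2=W$, so that $\sum_{l\ne k}W_{kl}W_{lk}=W_{kk}-W_{kk}^2\le1/4$ for each $k$. Summing and using (5),
$$\operatorname{tr}(X^{\top}Y)\le2t\sum_k|\sigma_k|\,(W_{kk}-W_{kk}^2)\le\frac{t^2}{2}.$$

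□

### 3.2 Rotation in feature space

If $J_i$ and $J_j$ lie at distance $d_{ij}>0$, their cross-ratio is
$$\kappa_{ij}=\frac{|J_i|\,|J_j|}{(\lambda_i^--\lambda_j^-)(\lambda_i^+-\lambda_j^+)}=\frac{|J_i|}{|J_i|+d_{ij}}\cdot\frac{|J_j|}{|J_j|+d_{ij}} .\tag{7}$$
The last expression shows that it cannot increase when the intervals are replaced by subintervals.

**Theorem 1** *Assume (3). Suppose that $U=\bigcup_{i\in I}J_i$ is disjoint from the closure $U'$ of $\bigcup_{j\notin I}J_j$. Then the $k$th largest eigenvalue of $H$ lies in $U$ if $k\in I$, and in $U'$ otherwise. The principal angles between the eigenspaces of $C$ and $H$ numbered by $I$ satisfy $\theta_1<\pi/4$ and*
$$\sum_k\sin^22\theta_k\le\kappa:=\sup_{i\in I,\ j\notin I}\kappa_{ij}.\tag{8}$$

**Proof**

The compact set $U$ has positive distance from $U'$, so $\kappa<1$ by (7).

Suppose first that $\mathcal H$ is finite dimensional. For $0\le u\le1$ the matrix $H_u=(1-u)C+uH$ is again of the form (3). Since $V_\pm\preceq t_\pm A$, we have $C^-\preceq H_u\preceq C^+$.

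Let $x\notin U\cup U'$. Then $H_u-x$ is positive definite on the span of the $e_j$ with $\lambda_j^->x$, and negative definite on its orthogonal complement. Split a null vector of $H_u-x$ accordingly as $f_1+f_2$. The inner product of $(H_u-x)(f_1+f_2)=0$ with $f_1-f_2$ shows that $f_1=f_2=0$. Thus the spectrum of $H_u$ stays in $U\cup U'$. Continuity of the ordered eigenvalues now proves the first claim. It also follows that the spectral projection $\Pi$ of $H_u$ for $U$ is continuous in $u$.

A term of (4) can be negative only if one interval lies in the interior of another. We exclude this by increasing the weights. Let $\tilde a_j\ge a_j$ be the largest number for which
$$\tilde J_j=[\lambda_j-t_-\tilde a_j,\ \lambda_j+t_+\tilde a_j]$$
is contained in one of the original intervals, say $J_{k(j)}$. By maximality, no new interval lies in the interior of another. Since $\lambda_j\in J_j\cap J_{k(j)}$, we have $k(j)\in I$ if and only if $j\in I$. The new cross-ratios between $I$ and its complement are therefore at most $\kappa$.

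Condition (3) remains true for $\tilde a$. Apply Lemma 1 with these weights, and drop the terms whose labels are both inside or both outside $I$. The result is
$$4\sum_{i\in I,\ j\notin I}\Pi_{ij}^2\le\kappa .$$
Let $\Pi_0$ be the projection onto $E_I(P)$ and $Z=\Pi_0\Pi\Pi_0$. On $E_I(P)$ the operator $Z$ has eigenvalues $\cos^2\theta_k$. The left side above equals $4\operatorname{tr}(Z-Z^2)=\sum_k\sin^22\theta_k$, so (8) holds for every $u$.

We finish with the usual continuity argument (Davis and Kahan, 1970; Seelmann, 2019). The angle $\theta_1$ vanishes at $u=0$, and it never equals $\pi/4$ because $\kappa<1$. Hence $\theta_1<\pi/4$ at $u=1$.

If $\mathcal H$ is infinite dimensional, then $0\in U'$. Moreover $H$ is compact, since the weights are bounded. Take finite label sets increasing to $\mathcal J$, each containing $1,\dots,\max I$ and a label outside $I$. Compress $C$ and $V_\pm$ to the corresponding spans. The finite dimensional result applies to the compressions $H_n$.

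Extended by zero, $H_n$ converges to $H$ in norm, so the ordered eigenvalues converge. The spectral projections for $U$ converge too, as they equal $\varphi(H_n)$ for a continuous $\varphi$ that is $1$ on $U$ and $0$ on $U'$. All claims pass to the limit, the strict inequality because $\kappa<1$.

□

The weights may be adapted to $Q$. This gives a finite version of (2) that covers unbounded kernels as well.

**Corollary 1** *Let $I=\{i\}$ and put*
$$\omega=\mathbb E_Qs_i^2,\qquad N=\sum_{j\ne i}\frac{\mathbb E_Qs_j^2}{(\lambda_i-\lambda_j)^2},\qquad \zeta=2\eta\Big(\frac\omega g+\lambda_iN\Big).$$
*If $\zeta<1$, the bias at $P_{\epsilon,Q}$ is less than $\pi/4$ and*
$$\sin2\theta_1\le2\eta\sqrt{\frac{\omega N}{1-\zeta}} .$$

**Proof**

If $\omega$ or $N$ vanishes, replace it by a small positive number and pass to the limit at the end. Write $D_j=\lambda_i-\lambda_j$, and take $a_i=2\omega$ and $a_j=2ND_j^2$ for $j\ne i$. By (1),
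$$\operatorname{tr}_aV\le\eta\,\mathbb E_Q\|\Phi-\mu_P\|_a^2\le\eta .$$
With $t_+=\eta$ and $t_-=0$ we have $d_{ij}\ge(1-\zeta)g$ and
$$\kappa_{ij}=\frac{4\eta^2\omega N}{1+2\eta\omega/D_j-2\eta ND_j}\le\frac{4\eta^2\omega N}{1-\zeta}.$$
Theorem 1 completes the proof.

□

For $Q=\Delta_z$ we have $\sqrt{\omega N}=\|IF(z;e_i,P)\|$. So the bound is exact to first order in $\epsilon$, for every kernel, every $P$ and every $z$.

## 4 Characterizing the maximum bias

The bound $3M^2/g$ uses only the eigenvalues and a ball containing the feature vectors. We determine the exact consequences of this information, allowing an ellipsoid instead of a ball.

**Definition 3** *Fix eigenvalues $\lambda=(\lambda_j)$, weights $a$ and $\rho\ge0$ such that $\tau+\rho^2\le1$, where $\tau=\sum_j\lambda_j/a_j$. The class $\mathcal M=\mathcal M(\lambda,a,\rho)$ consists of all pairs $(K,P)$ with eigenvalues $\lambda$ such that, for some eigenbasis and some $c\in\mathcal H$,*
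$$\sup_z\|\Phi(z)-c\|_a\le1,\qquad\|\mu_P-c\|_a\le\rho .$$
*The maximum bias $B(\epsilon)$ is the supremum of the bias at $P_{\epsilon,Q}$ over $\mathcal M$ and over all $Q$. The breakdown point is $\inf\{\epsilon:B(\epsilon)=\pi/2\}$.*

The identity $\mathbb E_P\|\Phi-c\|_a^2=\tau+\|\mu_P-c\|_a^2$ shows that $\tau+\rho^2\le1$ is no restriction. For $\rho^2=1-\tau$ nothing is assumed about the mean. For $\rho=0$ the ellipsoid is centered at the mean.

Define
$$t(\epsilon)=\max_{0\le r\le1}\big\{\eta(1-r^2)+\epsilon(r+\rho)^2\big\}=\begin{cases}\epsilon(1+\rho)^2,&\eta\le\rho,\\ \eta+\rho^2,&\eta\ge\rho.\end{cases}\tag{9}$$
The expression in braces is concave in $r$ and is maximal at $r=\min(1,\rho/\eta)$. The function $t(\epsilon)$ increases continuously from $0$ to $\infty$. Put
$$t^*=\inf_{(h,l)\in\mathcal S}\frac{\lambda_h-\lambda_l}{a_l},\qquad
\epsilon^*=\begin{cases}\dfrac{t^*}{(1+\rho)^2},&t^*\le\rho(1+\rho),\\[2mm] \dfrac{t^*-\rho^2}{1+t^*-\rho^2},&\text{otherwise,}\end{cases}$$
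so that $t(\epsilon^*)=t^*$.

**Theorem 2** *The following statements hold for every $\lambda$, $a$, $\rho$ and $I$ as above.*

*(a) If $\epsilon<\epsilon^*$ and $t=t(\epsilon)$, then*
$$B(\epsilon)=\frac12\arcsin\ \sup_{(h,l)\in\mathcal S}\frac{t\sqrt{a_ha_l}}{\sqrt{(\lambda_h-\lambda_l)\big(\lambda_h-\lambda_l+t(a_h-a_l)\big)}}\ <\ \frac\pi4 .\tag{10}$$

*(b) If $\epsilon>\epsilon^*$, then $B(\epsilon)=\pi/2$. Thus $\epsilon^*$ is the breakdown point.*

*(c) Let $I=\{i\}$. For $\epsilon<\epsilon^*$ the possible values of the $i$th eigenvalue at $P_{\epsilon,Q}$ fill the interval $(1-\epsilon)[\lambda_i,\ \lambda_i+t(\epsilon)a_i]$. Moreover*
$$\sup_{\mathcal M}\ \sup_z\|IF(z;e_i,P)\|=\frac{(1+\rho)^2}{2}\ \sup_{j\ne i}\frac{\sqrt{a_ia_j}}{|\lambda_i-\lambda_j|}.\tag{11}$$

**Proof**

*Upper bounds.* Let $r=\|\mu_Q-c\|_a\le1$. Then $\operatorname{tr}_aC_Q\le1-r^2$ and $\|\mu_Q-\mu_P\|_a\le r+\rho$. By (1) and (9), $\operatorname{tr}_aV\le t=t(\epsilon)$.

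Take $t_+=t$ and $t_-=0$. If $t<t^*$, every $(h,l)\in\mathcal S$ has
$$d_{hl}=\lambda_h-\lambda_l-ta_l\ge(1-t/t^*)g .$$
Theorem 1 gives the upper bound in (10) and places the eigenvalue in the interval stated in (c).

For (11), put $p_1=s_i(z)^2/a_i$ and $p_2=\sum_{j\ne i}s_j(z)^2/a_j$. By (2),
$$\|IF(z;e_i,P)\|^2\le p_1p_2\,\sup_{j\ne i}\frac{a_ia_j}{(\lambda_i-\lambda_j)^2}.$$
Since $p_1+p_2\le(1+\rho)^2$, we have $p_1p_2\le(1+\rho)^4/4$, which gives the upper bound.

*Attainable perturbations.* Take the linear kernel on $\mathcal X=\{f\in\ell^2(\mathcal J):\|f\|_a\le1\}$, with the standard basis $(e_j)$ and $c=0$. Let $\|y\|_a=1$ and $0\le t'\le t(\epsilon)$. We construct a member of $\mathcal M$ and a distribution $Q$ with
$$\mu_P=-\rho y,\qquad V=t'\,y\otimes y .\tag{12}$$

Let $m_j=-\rho\langle y,e_j\rangle/\sqrt{a_j}$. The equation $\xi^2+2m_j\xi=\tau$ has one positive and one negative root. Let $\xi_j$ be the random variable with mean zero supported on these roots. Then $\mathbb E\xi_j^2=\tau$. To sample from $P$, draw $j$ with probability $\lambda_j/(a_j\tau)$ and return
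$$-\rho y+\xi_j\sqrt{a_j}\,e_j .$$
This point has squared weighted norm $\rho^2+\tau\le1$. Its mean is $-\rho y$ and its covariance is $\sum_j\lambda_j\,e_j\otimes e_j$. (That these moments are feasible on an ellipsoid is known in finite dimension; compare Sturm and Zhang, 2003.)

Let $Q$ be supported on $\{y,-y\}$ with mean $ry$, where $r$ is the maximizer in (9). Then $V=t(\epsilon)\,y\otimes y$. Shrinking $Q$ towards $\mu_P$ by the factor $(t'/t(\epsilon))^{1/2}$ keeps it in the convex set $\mathcal X$ and gives (12).

*Sharpness in (a).* Fix $(h,l)\in\mathcal S$ and write $D=\lambda_h-\lambda_l$, $b_h=ta_h$ and $b_l=ta_l<D$. Use (12) with $t'=t$ and
$$y=\sqrt{a_h}\cos\phi\;e_h+\sqrt{a_l}\sin\phi\;e_l,\qquad\tan^2\phi=\frac{D+b_h}{D-b_l},\quad0<\phi<\frac\pi2 .\tag{13}$$
Only the block of $C_P+V$ in the plane of $e_h$ and $e_l$ differs from $C_P$. Its eigenvalues lie in $J_h$ and $J_l$. Its eigenvectors are $e_h$ and $e_l$ rotated through the angle $\theta\in(0,\pi/4)$ with
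$$\tan2\theta=\frac{2\sqrt{b_hb_l}\,\sin\phi\cos\phi}{(D+b_h)\cos^2\phi+(D-b_l)\sin^2\phi}=\sqrt{\frac{b_hb_l}{(D+b_h)(D-b_l)}} .$$
Equivalently, $\sin^22\theta=b_hb_l/\big(D(D+b_h-b_l)\big)$. By Theorem 1, $E_I(P_{\epsilon,Q})$ is the spectral subspace of $C_P+V$ for $U$. Hence $\theta_1=\theta$, and the supremum over $\mathcal S$ gives (10).

*Proof of (b).* Now some $(h,l)\in\mathcal S$ has $\lambda_l+t(\epsilon)a_l>\lambda_h$. Use (12) with $y=\sqrt{a_l}\,e_l$. Choose $t'$ so that $\lambda_l+t'a_l$ exceeds $\lambda_h$ but stays below all eigenvalues larger than $\lambda_h$.

Then $e_l$ belongs to a simple eigenvalue of $C_P+V$. Its number is the smallest label $h'$ with $\lambda_{h'}=\lambda_h$. As $g>0$, exactly one of $h'$ and $l$ lies in $I$. So $e_l$ lies in one of $E_I(P)$ and $E_I(P_{\epsilon,Q})$ and is orthogonal to the other. This means $\theta_1=\pi/2$.

*Sharpness in (c).* For the eigenvalue, take $y=\sqrt{a_i}\,e_i$ in (12) and vary $t'$. For (11), take $z=y=(\sqrt{a_i}\,e_i+\sqrt{a_j}\,e_j)/\sqrt2$. Then $\Phi(z)-\mu_P=(1+\rho)y$, and (2) gives the $j$th term on the right of (11).

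□

Although the outliers may be spread over infinitely many directions, the worst case is approached by rotating a single pair of components, using at most two distinct outlying points. The upper bound also holds in the stronger form (8), so rotating several components at once forces each of the angles to be smaller.

Exactness refers to the class $\mathcal M$. For one particular pair $(K,P)$, formula (10) is an upper bound that can be minimized over all admissible weights.

## 5 Minimax bias

A *procedure* $T$ assigns to each kernel and each distribution a subspace of the feature space of dimension $|I|$. It may depend on $\epsilon$ and on all parameters of the class under consideration. Its bias is the largest principal angle between $T(P_{\epsilon,Q})$ and $E_I(P)$.

Our lower bounds use distributions that cannot be told apart after contamination. This device goes back to Huber (1964); see also He and Simpson (1993).

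### 5.1 Centered feature maps

**Theorem 3** *Let $\rho=0$ and $\epsilon<\epsilon^*$. Suppose that the supremum in (10) is attained at a pair $(h,l)$ satisfying one of the following conditions:*

*(i) $a_h=a_l$ and $\lambda_h\le(3+2\sqrt2)\lambda_l$;*

*(ii) $a_h\ge a_l$ and $\eta\le\min(1-\tau,\ \lambda_h/a_h,\ \lambda_l/a_l)$.*

*Then every procedure has maximum bias at least $B(\epsilon)$ over $\mathcal M$. Hence Kernel PCA is exactly minimax.*

**Proof**

Here $t(\epsilon)=\eta$. Take $y$ from (13), so that $\theta=B(\epsilon)$. Let $C=\sum_j\lambda_je_j\otimes e_j$ and $H=C+\eta\,y\otimes y$. Let $f_h,f_l$ be the rotated eigenvectors, and put $f_j=e_j$ for the other labels. Let $O$ be the reflection that changes the sign of $f_l$ and fixes the other $f_j$. Put $y'=Oy$.

Let $\psi\in(0,\pi/2)$ be the angle from $e_h$ to $y$. Since $2\theta$ is the argument of the complex number $D+\eta\|y\|^2e^{2\mathrm i\psi}$, we have $0<\theta<\psi$. The vector $y'$ has the same length as $y$ and makes the smaller angle $|2\theta-\psi|$ with $e_h$. As $a_h\ge a_l$, it follows that $\|y'\|_a\le1$, with equality in case (i).

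Consider
$$C_0=C-\eta\,y'\otimes y'=H-\eta\,(y\otimes y+y'\otimes y').$$
This operator commutes with $O$ and agrees with $C$ on the orthogonal complement of the plane. It is therefore diagonal in the basis $(f_j)$, with eigenvalues $\nu_j$ say.

We check that $C_0\succeq0$. In case (ii), on the plane,
$$\eta\,y'\otimes y'\preceq\eta\operatorname{diag}(a_h,a_l)\preceq\operatorname{diag}(\lambda_h,\lambda_l).$$
In case (i) put $b=\eta a_h$. Then $\cos2\psi=-b/D=-\sin2\theta$, so $\psi=\theta+\pi/4$ and $y\perp y'$. On the plane $C_0=H-b\,\mathrm{id}$, whose smaller eigenvalue is
$$\tfrac12\Big(\lambda_h+\lambda_l-b-\sqrt{D^2-b^2}\Big)\ge\tfrac12\big(\lambda_h+\lambda_l-\sqrt2\,D\big)\ge0 .$$

In both cases
$$\sum_j\nu_j\|f_j\|_a^2=\operatorname{tr}_aC_0=\tau-\eta\|y'\|_a^2\le1-\eta .$$
Let $P_0$ be the measure of total mass $1-\eta$ that puts mass $\nu_j\|f_j\|_a^2/2$ at each of $\pm f_j/\|f_j\|_a$, and the rest at $0$. Let $Q$ and $Q'$ be uniform on $\{\pm y\}$ and $\{\pm y'\}$. Define
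$$P=P_0+\eta Q',\qquad P'=P_0+\eta Q .$$
Then $\mu_P=0$, $C_P=C$, and $P'$ is the image of $P$ under $O$.

All these measures are supported in $\mathcal X=\{f:\|f\|_a\le1,\ \|Of\|_a\le1\}$. With the linear kernel on this set, both $P$ and $P'$ belong to $\mathcal M$, with eigenbases $(e_j)$ and $(Oe_j)$. Since $(1-\epsilon)\eta=\epsilon$, we have $P_{\epsilon,Q}=P'_{\epsilon,Q'}$. Yet the largest angle between $E_I(P)$ and $E_I(P')=OE_I(P)$ is $2\theta$.

The largest principal angle is the Hausdorff distance between unit spheres in the geodesic metric, so it obeys the triangle inequality. Any procedure thus has bias at least $\theta$ for $P$ or for $P'$.

□

With constant weights, condition (i) concerns only the two eigenvalues at the smallest gap. When it holds, Kernel PCA is minimax at all levels below its breakdown point simultaneously.

### 5.2 The RBF kernel

We now fix the kernel $K(u,v)=e^{-\|u-v\|^2/\sigma^2}$ on $\mathbb R^d$, with arbitrary $d$ and $\sigma$. Let $\mathcal P_\gamma$ be the set of distributions with $\lambda_1-\lambda_2\ge\gamma$.

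**Theorem 4** *(a) For every $P$, $Q$ and $I$ with $2\eta<g$, the bias is at most $\frac12\arcsin(2\eta/g)$. For $I=\{i\}$ we have $\|IF(z;e_i,P)\|\le1/g$, and the constant $1$ cannot be lowered.*

*(b) Let $I=\{1\}$, $\gamma\to0$ and $\epsilon/\gamma\to0$. The smallest maximum bias over $\mathcal P_\gamma$ among all procedures is $(1+o(1))\,\epsilon/\gamma$. The maximum bias of Kernel PCA has the same asymptotic value.*

**Proof**

Since $K\ge0$ and $K(z,z)=1$, we have $\|\Phi(z)-\mu_P\|^2\le2$. Theorem 2 with $a_j=2$ and $\rho=0$ gives all the upper bounds.

For the lower bounds put $m=\lceil\gamma/(\eta(1-3\gamma))\rceil$. Then $m\to\infty$ and $m\eta\sim\gamma$. Eventually $(m+1)\eta<3\gamma$, so that
$$m\eta\,\big(1-(m+1)\eta\big)>\gamma .\tag{14}$$
Choose points $x_0,\dots,x_{m+1}$, and for $l=1,\dots,m+1$ set
$$P_l=(1-m\eta)\Delta_{x_0}+\eta\sum_{j\ne0,l}\Delta_{x_j}.$$
The mixture $(1-\epsilon)P_l+\epsilon\Delta_{x_l}$ does not depend on $l$.

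Let the mutual distances of the points tend to infinity, with $m$ and $\eta$ fixed. The feature vectors can be identified isometrically with the columns of the square root of the kernel matrix. These converge to orthonormal vectors $u_0,\dots,u_{m+1}$.

In the limit, the positive eigenvalues of $C_{P_l}$ are $(m+1)\eta(1-m\eta)$ and $\eta$, the latter with multiplicity $m-1$. Their difference is the left side of (14). So $P_l\in\mathcal P_\gamma$ once the points are far enough apart. The first eigenfunction converges to
$$v_l=\frac{\sum_{j\ne0,l}u_j-mu_0}{\sqrt{m(m+1)}} .$$

For $l\ne l'$ we have $\langle v_l,v_{l'}\rangle=1-1/(m(m+1))$. The Gram matrix of the $v_l$ therefore has largest eigenvalue $m+1-1/(m+1)$. Every unit vector $w$ then satisfies
$$\min_l\langle w,v_l\rangle^2\le\frac1{m+1}\sum_l\langle w,v_l\rangle^2\le1-\frac1{(m+1)^2}.$$
The largest eigenvalue of a Gram matrix is continuous in the vectors. Hence every procedure has maximum bias at least $\arcsin(1/(m+1))\sim\epsilon/\gamma$. This proves (b).

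Finally take $z=x_j$ with $j\ne0,l$. In the limit $s_1(z)=(1-m\eta)\sqrt{1+1/m}$. The component of $\Phi(z)-\mu_{P_l}$ in the eigenspace of $\eta$ has norm $\sqrt{1-1/m}$. By (2), the limit of $g\,\|IF(z;e_1,P_l)\|$ is at least $(1-m\eta)\sqrt{1-m^{-2}}$, which tends to $1$.

□

For the RBF kernel, then, no robust alternative improves the leading term of the worst-case bias for the first ordinary component. Improvements remain possible within smaller models.

## 6 Deleting groups of observations

Diagnostics that examine one observation at a time can overlook a group. Theorem 1 controls all groups of a given size at once.

Let $P$ be the empirical distribution of $x_1,\dots,x_n$. Choose weights and compute from the scores
$$w_p=\sum_j\frac{s_j(x_p)^2}{a_j},\qquad p=1,\dots,n .$$

**Corollary 2** *Let $1\le m<n$, and let $t$ be the sum of the $m$ largest $w_p$ divided by $n-m$. Suppose that $t<\inf_{\mathcal S}(\lambda_h-\lambda_l)/a_h$. After deleting any $m$ observations we have $\theta_1<\pi/4$ and*
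$$\sum_k\sin^22\theta_k\le\sup_{(h,l)\in\mathcal S}\frac{t^2a_ha_l}{(\lambda_h-\lambda_l)\big(\lambda_h-\lambda_l-t(a_h-a_l)\big)} .$$

**Proof**

Put $y_p=\Phi(x_p)-\mu_P$, and let all sums run over the deleted observations. The covariance $C'$ of the remaining ones satisfies $(1-m/n)C'=C_P-V_-$, where
$$V_-=\frac1n\sum y_p\otimes y_p+\frac1{n(n-m)}\Big(\sum y_p\Big)\otimes\Big(\sum y_p\Big).$$
Since $\|\sum y_p\|_a^2\le m\sum w_p$, we get $\operatorname{tr}_aV_-\le\sum w_p/(n-m)\le t$. Apply Theorem 1 with $t_-=t$ and $t_+=0$.

□

After one Kernel PCA fit, sorting $n$ numbers thus gives a guarantee for all $\binom nm$ deletions.

## 7 Examples

### 7.1 Bounded kernels

Assume only $\|\Phi\|\le M$, as in Theorem 2 of Debruyne et al. (2008). Put $M_0=(M^2-\sum_j\lambda_j)^{1/2}$. This is the case $a_j=M^2$, $\rho=M_0/M$. Theorem 2 gives
$$\sin2B(\epsilon)=\frac1g\begin{cases}\epsilon(M+M_0)^2,&\eta\le M_0/M,\\ \eta M^2+M_0^2,&\eta\ge M_0/M,\end{cases}$$
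as long as the right side is below $1$. Breakdown occurs as soon as it exceeds $1$. For consecutive labels, the upper bound in this special case can also be obtained by combining (1) and (9) with Theorem 1 of Seelmann (2019).

The exact bound on the influence function is
$$\frac{(M+M_0)^2}{2g}<\frac{2M^2}{g}.$$
So the constant $3$ can be lowered to $2$. Letting $\sum_j\lambda_j\to0$ shows that it cannot be lowered further.

If in addition $\mu_P=0$, the exact bound is $M^2/(2g)$, six times smaller than $3M^2/g$. The breakdown point is then $g/(M^2+g)$.

### 7.2 Rapidly decaying eigenvalues

Nonconstant weights can change the order of the bound. Let $P$ be uniform on $[0,1]$ and
$$K(x,z)=2\sum_{j\ge1}2^{-j}\cos(\pi jx)\cos(\pi jz).$$
Then $\mu_P=0$, $M^2=2$, $\lambda_j=2^{-j}$ and $s_j(z)^2\le2\lambda_j$. Take $I=\{1,\dots,k\}$.

Bounds that use only $M$ and $g$ stop at $\epsilon=1/(1+2^{k+2})$. Theorem 1 of Jirak and Wahl (2020) requires $|\langle e_i,Ve_j\rangle|\le x\sqrt{\lambda_i\lambda_j}$ for all $i,j$ and $x\,\mathbf r_I\le1/8$, where the relative rank $\mathbf r_I$ is at least $k$. For $Q=\Delta_0$ one needs $x\ge2\epsilon$, so that theorem requires $\epsilon\le1/(16k)$.

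Now take $a_j=8\lambda_j^2/\lambda_k$ for $j\le k$ and $a_j=4\lambda_k$ for $j>k$. Then
$$\|\Phi(z)\|_a^2\le\frac14\sum_{j\le k}2^{j-k}+\frac12\sum_{j>k}2^{k-j}\le1,$$
and $t^*=1/8$. For $h\le k<l$ we have
$$a_ha_l=32\lambda_h^2,\qquad\lambda_h-\lambda_l\ge\lambda_h/2,\qquad a_h-a_l\ge4\lambda_h .$$
Theorem 2 with $\rho=0$ shows that for every $Q$ and every $\epsilon<1/9$,
$$\theta_1\le\frac12\arcsin\sqrt{\frac{128\,\eta^2}{1+8\eta}} .$$
Neither this bound nor its range depends on $k$, although the gap is $2^{-k-1}$.

## 8 Conclusion

Given the eigenvalues and a weighted bound on the feature map, the worst effect of contamination on Kernel PCA is governed by the largest cross-ratio between two families of intervals. This determines the maximum bias on both sides of the breakdown point, as well as the optimal bound on the influence function. The same inequality controls the deletion of groups of observations.

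Under the conditions of Theorem 3 no procedure has a smaller maximum bias, and for the RBF kernel the same is true to first order. The exact minimax bias for $\rho>0$, and for the RBF kernel at a fixed contamination level, is not determined here.

## References

M.A. Alam, K. Fukumizu, and Y.-P. Wang. Influence function and robust variant of kernel canonical correlation analysis. *Neurocomputing*, 304:12–29, 2018.

E. Bae and W. Polonik. First-order asymptotic expansions for spectral convergence of compact self-adjoint operators on general spectral subsets, with application to kernel Gram matrices. arXiv:2602.00999, 2026.

F. Critchley. Influence in principal components analysis. *Biometrika*, 72:627–636, 1985.

C. Davis and W.M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis*, 7:1–46, 1970.

M. Debruyne, M. Hubert, and J. Van Horebeek. Detecting influential observations in Kernel PCA. Technical report TR-07-11, Section of Statistics, Katholieke Universiteit Leuven, 2008.

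D. Gervini. Robust functional estimation using the median and spherical principal components. *Biometrika*, 95:587–600, 2008.

F.R. Hampel, E.M. Ronchetti, P.J. Rousseeuw, and W.A. Stahel. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York, 1986.

X. He and D.G. Simpson. Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, 21:314–337, 1993.

P.J. Huber. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101, 1964.

M. Jirak and M. Wahl. Perturbation bounds for eigenspaces under a relative gap condition. *Proceedings of the American Mathematical Society*, 148:479–494, 2020.

R.-C. Li. Relative perturbation theory: IV. sin 2θ theorems. *Linear Algebra and its Applications*, 311:45–60, 2000.

B. Schölkopf, A. Smola, and K.-R. Müller. Nonlinear component analysis as a kernel eigenvalue problem. *Neural Computation*, 10:1299–1319, 1998.

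A. Seelmann. Semidefinite perturbations in the subspace perturbation problem. *Journal of Operator Theory*, 81:321–333, 2019.

A. Seelmann. Unifying the treatment of indefinite and semidefinite perturbations in the subspace perturbation problem. arXiv:2006.16102, 2020.

B. Stankewitz and M. Wahl. Higher-order spectral perturbation expansions II: Kernel matrices and manifold learning. arXiv:2606.16373, 2026.

J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28:246–267, 2003.

M. Wahl. On the perturbation series for eigenvalues and eigenprojections. arXiv:1910.08460, 2019.

L. Zwald and G. Blanchard. On the convergence of eigenspaces in kernel principal component analysis. In *Advances in Neural Information Processing Systems*, volume 18, 2005.
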